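# Inferring potential landscapes from partial histograms: A dynamic Schrödinger system for Maximum Caliber on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Caliber principle selects, among all laws on paths that fit the data, the one closest to a prior. An updated potential landscape is then read off from Lagrange multipliers. For time-resolved data these multipliers are infinite-dimensional, and their existence is commonly assumed. We prove it when the data are histograms, recorded at all times, of any number of groups of coordinates, with the remaining coordinates hidden. The prior is an overdamped Langevin diffusion on a flat torus, with constant noise, a smooth potential and a smooth positive initial density. The histograms are smooth and strictly positive, and the joint law is otherwise free. In every dimension, and with no smallness condition, the multipliers exist, are unique up to normalization, and are smooth on the closed time interval. So is the inferred landscape. Moreover, the spatial derivatives of the multipliers of a group are bounded in terms of its dimension, its own histograms, its coupling to the rest, and the time horizon. The size of the system and the other data play no role. As consequences, a Sinkhorn iteration on path space converges geometrically, and Maximum Caliber with finitely many Fourier–polynomial constraints converges faster than any power.

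## I. Introduction

Schrödinger asked in 1931 for the most likely history of a cloud of diffusing particles that has been seen at two instants [1]. He reduced the question to a pair of equations for two unknown functions, one for each observation, and left their solvability open. Fortet proved it nine years later [2]. The use of Schrödinger bridges for inference rests on this existence theorem, because the inferred forces are computed from the two functions.

Jaynes' Maximum Caliber principle [3] applies the same reasoning to data collected along the way. Movilla Miangolarra, Eldesoukey and Georgiou [4] joined the two theories. In their formulation a measured average enters Schrödinger's equations as a Feynman–Kac potential, and the solution yields a time-varying potential landscape. Two of their motivations are that experiments often record continuously, and that they often see only some degrees of freedom. For continuous records the multiplier is an unknown function, whose existence is accepted in [4] on physical grounds.

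We prove the corresponding existence theorem when *every* instantaneous average of each observed group of coordinates is known. Thus an experiment supplies the histogram $\rho_i(t,\cdot)$ of each group $x_i$ at each time. It supplies no trajectories, no correlations between groups, and nothing about the hidden coordinates. For a smooth Langevin prior on a flat torus, we show that every smooth positive family of histograms is produced by a unique set of smooth multipliers. The spatial bounds on these multipliers are local: they hold uniformly in the size of the system, at any fixed coupling strength.

The static version of this problem is the multi-marginal Schrödinger system. It is well posed for bounded interactions [6], and is closely related to the inverse problem of classical statistical mechanics [5]. There, each marginal equation can be solved for its own multiplier, which bounds that multiplier at once. No such formula is available in continuous time.

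Several dynamic problems have been treated before. Cattiaux and Léonard [7] constrain the law of the entire state at all times. Baradat and Léonard [8] show that minimizers under such constraints are given by an abstract additive functional. Regularity under a scalar inequality constraint at each time is studied in [9, 10]. The closest relative of our problem is the Brödinger problem of fluid mechanics [11], whose multiplier is a pressure. Baradat [12] constructed that pressure as a distribution, and duality and regularity for the same problem are the subject of the recent preprint [13]. Chaintron and Picco [14] adapt the Brödinger theory to curves of couplings with two fixed marginals. The problems in [11–14] carry endpoint constraints that ours does not. A real-time quantum analogue is the inverse problem of time-dependent density functional theory [15]. To our knowledge, neither the smooth solvability for several interacting groups with hidden coordinates, nor the bounds uniform in system size, has appeared before.

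Our proof combines several known ideas. The energy identity is a weighted form of the formula for the second derivative of entropy along a Schrödinger bridge [16]. The use of the constraint to remove the multiplier from such an estimate goes back to work on incompressible flows [17]. The continuity estimate follows Nash [18], in the spirit of the theory of critical divergence-free drifts [19]. The passage from continuity to smoothness is standard for systems with quadratic growth [20].

Section II states the theorem and derives the dynamic Schrödinger system. Section III proves the central estimate. Section IV constructs the multipliers and discusses their computation, and Section V gives two examples.

## II. Maximum Caliber with histograms

### A. Laws on paths

Let $\mathbb T=\mathbb R/\mathbb Z$. The state is $x=(x_0,x_1,\dots,x_N)$ with $x_i\in\mathbb T^{d_i}$. The groups $x_1,\dots,x_N$ are observed. The group $x_0$ is hidden and may be absent. We write $\nabla_i$ for the gradient in $x_i$, and $x_{-i}$ for the other coordinates. "Smooth" means $C^\infty$, including at $t=0$ and $t=T$.

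The prior $Q$ is the law on $[0,T]$ of
$$
dX_t=-\nabla U(t,X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim q_0, \tag{1}
$$
with $U$ smooth and $q_0$ smooth and positive. Let $\mathcal W$ denote this law when $U=0$ and $q_0=1$. By the formulas of Girsanov and Itô,
$$
\frac{dQ}{d\mathcal W}=\exp\Big(-A(X_0)-\int_0^TV(t,X_t)\,dt-B(X_T)\Big), \tag{2}
$$
where
$$
A=-\log q_0-\tfrac12U(0),\qquad B=\tfrac12U(T),\qquad V=\tfrac14|\nabla U|^2-\tfrac12\Delta U-\tfrac12\partial_tU .
$$
Only the form (2), with smooth $A,V,B$, will be used. The coupling of group $i$ is measured by
$$
K_{i,k}=\max_{1\le|\alpha|\le k}\ \sup_{t,x}\big(|\partial_{x_i}^\alpha A|+|\partial_{x_i}^\alpha V|+|\partial_{x_i}^\alpha B|\big).
$$
Terms of $A,V,B$ that do not contain $x_i$ do not contribute to $K_{i,k}$.

With $H(P,Q)=\int\log\frac{dP}{dQ}\,dP$, the Maximum Caliber problem is
$$
\min_P H(P,Q)\quad\text{s.t.}\quad X^i_t\sim\rho_i(t,\cdot)\ \text{ under }P,\ \text{ for all } t\in[0,T],\ 1\le i\le N. \tag{3}
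$$
The formal Lagrangian calculation of [4] suggests a solution of the form
$$
P_F=\frac{e^{-\sum_iF_i}}{\mathcal Z}\,Q,\qquad F_i=\mu_i(X_0^i)+\int_0^T\lambda_i(t,X_t^i)\,dt+\eta_i(X_T^i). \tag{4}
$$
We call the multipliers *normalized* if $\mu_i$, $\eta_i$ and each $\lambda_i(t,\cdot)$ have zero mean on $\mathbb T^{d_i}$. Normalizing does not change $P_F$.

**Theorem 1.** *Let $Q$ be as above. For $1\le i\le N$, let $\rho_i$ be smooth and strictly positive on $[0,T]\times\mathbb T^{d_i}$, with $\int\rho_i(t,x_i)\,dx_i=1$ for all $t$.*

*(a) Problem (3) has a unique solution $P^\star$. It has the form (4) for a unique family of smooth normalized multipliers.*

*(b) $P^\star$ is the law of a diffusion of the form (1), with a smooth potential $U^\star(t,x)$ and a smooth positive initial density.*

*(c) For every $k\ge0$ and $1\le i\le N$,*
$$
\|\mu_i\|_{C^k}+\|\eta_i\|_{C^k}+\sup_t\|\lambda_i(t,\cdot)\|_{C^k}+\|\nabla_iU^\star\|_\infty\le C_{i,k},
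$$
*where $C_{i,k}$ depends only on $k$, $T$, $d_i$, $\rho_i$ and upper bounds for $(K_{i,l})_{l\ge1}$.*

### B. A stochastic control perspective

Given smooth multipliers, put $\Lambda=V+\sum_i\lambda_i$ and solve
$$
\begin{aligned}
\partial_t\varphi+\Delta\varphi&=\Lambda\varphi, & \varphi(T)&=e^{-B-\sum_i\eta_i},\\
-\partial_t\hat\varphi+\Delta\hat\varphi&=\Lambda\hat\varphi, & \hat\varphi(0)&=\mathcal Z^{-1}e^{-A-\sum_i\mu_i}.
\end{aligned} \tag{5}
$$
By the Feynman–Kac formula, the one-time density of $P_F$ is $\varphi\hat\varphi$. The constraints therefore read
$$
\int\varphi\hat\varphi\,dx_{-i}=\rho_i(t,x_i),\qquad 0\le t\le T,\quad 1\le i\le N. \tag{6}
$$
We call (5)–(6) the *dynamic Schrödinger system*.

Formula (2), applied to the potential $U^\star=-2\log\varphi$, shows that $P_F$ is the Langevin diffusion in that potential, started from $\varphi(0)\hat\varphi(0)$. Translating the Brownian path in the Feynman–Kac formula for $\varphi$ gives
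$$
|\nabla_i\log\varphi|\le\|\nabla_i(B+\eta_i)\|_\infty+T\,\|\nabla_i(V+\lambda_i)\|_\infty . \tag{7}
$$

Suppose that (6) holds. The mean of each $F_i$ is the same under all feasible laws $P$, so
$$
H(P,Q)=H(P,P_F)+H(P_F,Q).
$$
Hence $P_F$ is the unique minimizer.

If two smooth families of multipliers solve (6), they thus define the same law. Then $\sum_i(F_i-F_i')$ is constant $Q$-almost surely. By continuity it is constant on all paths, and so is each $F_i-F_i'$. Changing a path only very near $t=0$ or $t=T$ shows that $\mu_i-\mu_i'$ and $\eta_i-\eta_i'$ are constant. Approximating piecewise constant paths then shows that $\lambda_i-\lambda_i'$ depends only on $t$. Normalized multipliers are therefore unique.

It remains to solve (5)–(6) and to bound the multipliers.

### C. Scope & Significance

**(i) A correspondence.** Theorem 1 says that (5)–(6) defines a bijection between smooth normalized multipliers and smooth positive histograms. No compatibility between the histograms of different groups is needed.

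**(ii) A control problem.** The force $-\nabla(U^\star-U)$, together with a change of the initial law, makes each observed group follow its prescribed distribution at least entropic cost. The cost is at most the oscillation of $\sum_iF_i$, hence at most $2(2+T)\sum_iC_{i,0}$, however many coordinates are hidden.

**(iii) Stable inference.** Let $\rho$ and $\rho'$ be two data sets as in Theorem 1, with solutions $P$ and $P'$. Then $H(P,P')+H(P',P)=(\mathbb E_P-\mathbb E_{P'})\sum_i(F_i'-F_i)$. Part (c) gives, for every $k$,
$$
H(P,P')+H(P',P)\le(2+T)\sum_i(C_{i,k}+C'_{i,k})\sup_t\|\rho_i(t)-\rho_i'(t)\|_{(C^k)^*}.
$$

## III. One group in a random environment

If we condition (4) on the paths of all groups but one, the other multipliers cancel. What remains is one diffusion in a random environment. We know little about the law of this environment, so we prove an estimate that holds for every law.

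In this section $y\in\mathbb T^d$, the label $\omega$ ranges over an arbitrary probability space, and $\langle\cdot\rangle$ is the average over $\omega$. We are given $A^\omega,B^\omega\in C^\infty(\mathbb T^d)$ and $V^\omega\in C([0,T];C^\infty(\mathbb T^d))$, measurable in $\omega$, with
$$
\|A^\omega\|_{C^k}+\|B^\omega\|_{C^k}+\|V^\omega(t)\|_{C^k}\le K_k\qquad\text{for all }\omega,\ t\text{ and }k\ge0 .
$$

**Proposition 2.** *Let $\mu,\eta,\lambda$ be smooth and independent of $\omega$. For each $\omega$ solve*
$$
\begin{aligned}
\partial_t\varphi+\Delta\varphi&=(\lambda+V^\omega)\varphi, & \varphi(T)&=e^{-\eta-B^\omega},\\
-\partial_t\hat\varphi+\Delta\hat\varphi&=(\lambda+V^\omega)\hat\varphi, & \hat\varphi(0)&=c_\omega e^{-\mu-A^\omega},
\end{aligned}
$$
*where $c_\omega$ makes $p=\varphi\hat\varphi$ a probability density. Suppose that $\langle p\rangle=\rho$, with $\rho$ smooth and positive. Then, for every $k$,*
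$$
\|\nabla\mu\|_{C^k}+\|\nabla\eta\|_{C^k}+\sup_t\|\nabla\lambda(t)\|_{C^k}\le C,
$$
*where $C$ depends only on $k,d,T,\rho$ and $(K_l)_l$.*

Constants $C,c>0$ in the proof have only this dependence, and $f\asymp g$ means $cg\le f\le Cg$. The functions $\log\varphi$ and $\log\hat\varphi$ belong to $C^1([0,T];C^\infty)$, with bounds that are uniform in $\omega$ but may depend on the multipliers. Hence the computations below are classical, and every quantity that we absorb is finite. Time reversal exchanges hatted and unhatted quantities, so we often treat only the latter.

### A. Removing the multiplier

By the comparison principle, the functions $\varphi$ for any two labels are comparable. So are the constants $c_\omega$, and then the functions $\hat\varphi$. Define
$$
\phi=\langle\varphi\rangle,\qquad h=\varphi/\phi,\qquad b=2\nabla\log\phi,\qquad \bar V=\langle V^\omega h\rangle,
$$
and define $\hat\phi,\hat h,\hat b$ in the same way. Since $\rho=\phi\hat\phi\,\langle h\hat h\rangle$,
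$$
h\asymp1,\qquad \hat h\asymp1,\qquad \phi\hat\phi\asymp1,\qquad p=\rho\,\frac{h\hat h}{\langle h\hat h\rangle}\asymp1 . \tag{8}
$$
Averaging the equation for $\varphi$ gives $\partial_t\phi+\Delta\phi=(\lambda+\bar V)\phi$. Therefore
$$
\partial_th+\Delta h+b\cdot\nabla h=(V^\omega-\bar V)h,\qquad h(T)=e^{-B^\omega}/\langle e^{-B^\omega}\rangle . \tag{9}
$$
All derivatives of $h(T)$, and likewise of $\hat h(0)$, are bounded. Averaging $\partial_tp=\Delta p-2\nabla\cdot(p\nabla\log\varphi)$ gives
$$
\nabla\cdot\big(\rho b+2\langle p\nabla\log h\rangle\big)=\Delta\rho-\partial_t\rho . \tag{10}
$$

Equations (8)–(10) and their time reversals form a closed system without $\lambda$. By (10), $b$ is a singular integral of terms of size $|\nabla h|$. The term $b\cdot\nabla h$ in (9) is thus quadratic in the gradient and nonlocal. It scales like $\Delta h$, so it cannot be treated as a perturbation.

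We record two facts for later use. First, the drift $b$ carries a density bounded above and below. Let $\psi$ solve $\partial_t\psi=\Delta\psi-(\lambda+\bar V)\psi$ with $\psi(0)=\hat\phi(0)$. Comparison gives $\psi\asymp\hat\phi$, so $\nu=\phi\psi$ satisfies
$$
\partial_t\nu=\Delta\nu-\nabla\cdot(b\nu),\qquad \nu\asymp1 . \tag{11}
$$

Second, $\nabla(\nabla\cdot\rho\nabla)^{-1}\nabla\cdot$ is a pseudodifferential operator of order zero that depends smoothly on $t$. Such operators are bounded on $C^s$ for noninteger $s>0$. They are also bounded on $L^m(w\,dy)$, for $1<m<\infty$ and $w$ in the Muckenhoupt class $\mathcal A_1$, with norm controlled by the $\mathcal A_1$ constant [21, Chs. V–VI]. Consequently, suppose that $g$ is a gradient field and that $\nabla\cdot(\rho g+J)$ is a fixed smooth function determined by $\rho$. Then
$$
\int w|g|^m\le C\int w\,(1+|J|^m),\qquad \|g\|_{C^s}\le C(1+\|J\|_{C^s}). \tag{12}
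$$

### B. A weighted energy estimate

Let $D_R(y_0)$ be the ball of radius $R$ about $y_0$. We prove the scale-invariant bound
$$
\int_{D_R(y_0)}|b(t_0,y)|^2\,dy\le CR^{d-2}\qquad\text{for all }t_0,\ y_0\text{ and }0<R\le1. \tag{13}
$$

Fix $t_0,y_0,R$ and set
$$
\delta^4=R^4+(t-t_0)^2+\Big(\sum_{j=1}^d\sin^2\pi(y_j-y_{0,j})\Big)^2,\qquad w=\delta^{\frac12-d}.
$$
Then $\delta\asymp R+|t-t_0|^{1/2}+|y-y_0|\le C$, and
$$
|\nabla w|\le\frac{Cw}{\delta},\qquad |\partial_tw|+|\Delta w|\le\frac{Cw}{\delta^2},\qquad \int w\,dy\le C,\qquad \iint \frac{w}{\delta^{4}}\,dy\,dt\le CR^{-3/2}. \tag{14}
$$
Since $0<d-\frac12<d$, the weights $w(t,\cdot)$ have uniformly bounded $\mathcal A_1$ constants.

*Step 1: second derivatives.* Put
$$
Z=\nabla\log\frac{\varphi}{\sqrt\rho},\qquad \hat Z=\nabla\log\frac{\hat\varphi}{\sqrt\rho},\qquad \Gamma=1+|Z|+|\hat Z| .
$$
The constraint $\langle p\rangle=\rho$ gives
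$$
\langle p(Z+\hat Z)\rangle=\langle\nabla p\rangle-\nabla\rho=0 . \tag{15}
$$

Consider the forward and backward generators
$$
\mathcal D=\partial_t+\Delta+2\nabla\log\varphi\cdot\nabla,\qquad \hat{\mathcal D}=-\partial_t+\Delta+2\nabla\log\hat\varphi\cdot\nabla .
$$
For any test function $\chi$ we have $\frac d{dt}\int p\chi=\int p\,\mathcal D\chi=-\int p\,\hat{\mathcal D}\chi$. Differentiating the equation for $\log\varphi$ gives $\mathcal D\nabla\log\varphi=\nabla(\lambda+V^\omega)$. Thus $\mathcal DZ=\nabla\lambda+O(\Gamma)$, and similarly $\hat{\mathcal D}\hat Z=\nabla\lambda+O(\Gamma)$. By (14) and Young's inequality,
$$
\begin{aligned}
\mathcal D(w|Z|^2)&=2w|\nabla Z|^2+2wZ\cdot\mathcal DZ+|Z|^2\mathcal Dw+2\nabla w\cdot\nabla|Z|^2\\
&\ge w|\nabla Z|^2+2wZ\cdot\nabla\lambda-Cw\big(\delta^{-2}\Gamma^2+\delta^{-1}\Gamma^3\big).
\end{aligned}
$$
Add the hatted inequality, multiply by $p$, average, and integrate in $y$. The terms with $\nabla\lambda$ cancel by (15), and we obtain
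$$
\frac d{dt}\int w\big\langle p(|Z|^2-|\hat Z|^2)\big\rangle\ge c\int w\big\langle|\nabla Z|^2+|\nabla\hat Z|^2\big\rangle-C\int w\big\langle\delta^{-2}\Gamma^2+\delta^{-1}\Gamma^3\big\rangle .
$$

To bound the boundary terms, write $v=Z+\hat Z$, so that $|Z|^2-|\hat Z|^2=2Z\cdot v-|v|^2$. At $t=T$, the field $Z+\nabla B^\omega$ does not depend on $\omega$. By (15), at that time,
$$
\big\langle p(|Z|^2-|\hat Z|^2)\big\rangle=\big\langle p(-2\nabla B^\omega\cdot v-|v|^2)\big\rangle\le\big\langle p|\nabla B^\omega|^2\big\rangle\le C .
$$
By symmetry, the same quantity is at least $-C$ at $t=0$. Hence
$$
\iint w\big\langle|\nabla Z|^2+|\nabla\hat Z|^2\big\rangle\le C+C\iint w\big\langle\delta^{-2}\Gamma^2+\delta^{-1}\Gamma^3\big\rangle . \tag{16}
$$

*Step 2: fourth powers.* The function $\sigma=\log h-\langle\log h\rangle$ is bounded by (8), and $\nabla\sigma=Z-\langle Z\rangle$. Integration by parts gives
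$$
\int w|\nabla\sigma|^4=-\int\sigma\,\nabla\cdot\big(w|\nabla\sigma|^2\nabla\sigma\big)\le C\int w\big(|\nabla\sigma|^2|\nabla^2\sigma|+\delta^{-1}|\nabla\sigma|^3\big).
$$
Using Young's inequality and $\langle|\nabla^2\sigma|^2\rangle\le\langle|\nabla Z|^2\rangle$, we get
$$
\int w\langle|\nabla\sigma|^4\rangle\le C\int w\big(\langle|\nabla Z|^2\rangle+\delta^{-4}\big).
$$
The field $\langle Z\rangle$ is a gradient, and the averaged Fokker–Planck equation can be written as
$$
\nabla\cdot\big(\rho\langle Z\rangle+\langle p\nabla\sigma\rangle\big)=-\tfrac12\partial_t\rho .
$$
By (12) with $m=4$, the integral $\int w|\langle Z\rangle|^4$ obeys the same bound as $\int w\langle|\nabla\sigma|^4\rangle$. Treating $\hat Z$ in the same way,
$$
\int w\langle\Gamma^4\rangle\le C\int w\big(\langle|\nabla Z|^2+|\nabla\hat Z|^2\rangle+\delta^{-4}\big).
$$
Integrate in time and insert (16). The terms with $\Gamma^2$ and $\Gamma^3$ are absorbed by Young's inequality, and (14) yields
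$$
\iint w\langle\Gamma^4\rangle\le CR^{-3/2}. \tag{17}
$$

*Step 3: a fixed time.* We have $b=2\langle h\nabla\log\varphi\rangle$ and $\nabla\log h=\nabla\log\varphi-b/2$. Thus $|b|^4+\langle|\nabla h|^4\rangle\le C\langle\Gamma^4\rangle$. Write (9) as $\partial_th+\Delta h=f$, so that $\langle f^2\rangle\le C\langle\Gamma^4\rangle$. Then
$$
\begin{aligned}
\frac d{dt}\int w|\nabla h|^2&=\int\partial_tw\,|\nabla h|^2+2\int(w\Delta h+\nabla w\cdot\nabla h)(\Delta h-f)\\
&\ge-C\int w\big(f^2+\delta^{-2}|\nabla h|^2\big).
\end{aligned}
$$
Average, integrate from $t_0$ to $T$, and use (14), (17) and the bound on $\nabla h(T)$. This gives $\int w\langle|\nabla h|^2\rangle\le CR^{-3/2}$ at time $t_0$. By (10) and (12) with $m=2$, also $\int w|b|^2\le CR^{-3/2}$ at time $t_0$. Since $w(t_0,\cdot)\ge cR^{1/2-d}$ on $D_R(y_0)$, this proves (13).

### C. Hölder continuity

The constant in (13) need not be small. The density bound (11) compensates for this.

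**Lemma 3.** *Let $b\in C([0,T];C^\infty(\mathbb T^d;\mathbb R^d))$ satisfy (13) with constant $K$. Suppose that the equation in (11) has a classical solution with $K^{-1}\le\nu\le K$. Let $h\in C^1([0,T];C^\infty)$ satisfy*
$$
|h|\le K,\qquad|\nabla h(T)|\le K,\qquad|\partial_th+\Delta h+b\cdot\nabla h|\le K .
$$
*Then $\sup_t\|h(t)\|_{C^\alpha}\le C$, where $\alpha\in(0,1)$ and $C$ depend only on $d,T,K$.*

*Proof.* Let $dY=b\,dt+\sqrt2\,dW$ with $Y_s=y$. Let $\pi_\tau$ be the density of $Y_{s+\tau}$, and set $g=\pi_\tau/\nu(s+\tau)$. For smooth $\Phi$,
$$
\frac d{d\tau}\int\nu\,\Phi(g)=-\int\nu\,\Phi''(g)|\nabla g|^2 . \tag{18}
$$

*Step 1: spreading.* Take $\Phi(g)=g^2$ and $G=\int\nu g^2$. Nash's inequality
$$
\|g\|_2^{2+4/d}\le C\big(\|\nabla g\|_2^2+\|g\|_2^2\big)\|g\|_1^{4/d}
$$
gives $G'\le-cG^{1+2/d}+CG$. Hence
$$
\|\pi_\tau\|_2^2\le C\tau^{-d/2}. \tag{19}
$$

*Step 2: displacement.* Let $L=2+\sup_\tau\tau^{-1/2}\,\mathbb E|Y_{s+\tau}-y|$, which is finite because $b$ is bounded. We show that $L\le C$.

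Set $S(\tau)=-\int\pi_\tau\log g$. It differs from $-\int\pi_\tau\log\pi_\tau$ by at most $\log K$. Jensen's inequality and (19) bound the latter from below. Comparing $\pi_\tau$ with the density proportional to $e^{-|\cdot-y|/(L\sqrt\tau)}$ bounds it from above. The result is
$$
\tfrac d2\log\tau-C\le S(\tau)\le\tfrac d2\log\tau+d\log L+C .
$$
By (18), $S'=I:=\int\nu|\nabla g|^2/g$. Therefore $\int_{\tau/2}^\tau I\le C\log L$.

By (13), the measure $|b|\,dy$ gives mass at most $CR^{d-1}$ to balls of radius $R$. For such measures, the trace inequality of Meyers and Ziemer [22] states that $\int|g||b|\,dy\le C\|g\|_{W^{1,1}}$. Consequently
$$
\int|b|\pi_\tau\le C\int(g+|\nabla g|)\le C(1+\sqrt I).
$$
Integrating over the intervals $[2^{-j-1}\tau,2^{-j}\tau]$ and summing, we find $\mathbb E\int_s^{s+\tau}|b|\,dt\le C\sqrt{\tau\log L}$. So $L\le C\sqrt{\log L}$, and there is a constant $L_0$ with
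$$
\mathbb E|Y_{s+\tau}-y|\le L_0\sqrt\tau . \tag{20}
$$

*Step 3: overlap.* Put $\kappa=1+4L_0$ and $\tau_0=(4\kappa)^{-2}$. Let $Y,Y'$ start at time $s$ from distinct points $y,y'$. Assume that $\tau:=|y-y'|^2\le\tau_0$ and $s+2\tau\le T$. By (20), each process lies in $D=D_{\kappa\sqrt\tau}(y)$ at time $s+\tau$ with probability at least $3/4$.

For $\xi\in D$, start both Brownian motion and the diffusion from $\xi$ at time $s+\tau$, and run them for time $\tau$. The relative entropy of the first with respect to the second is
$$
e(\xi)=\tfrac14\,\mathbb E\int_0^\tau|b(s+\tau+t,\ \xi+\sqrt2W_t)|^2\,dt .
$$
By (13), $\int_De\le C\tau^{d/2}$. Thus $\{\xi\in D:e(\xi)>C_1\}$ has volume at most $C\tau^{d/2}/C_1$. By (19) and the Cauchy–Schwarz inequality, we can fix $C_1$ so that each of $Y_{s+\tau},Y'_{s+\tau}$ lies in $D'=\{\xi\in D:e(\xi)\le C_1\}$ with probability at least $1/2$.

Let $E$ be a Borel set that fills at least half of $D$. From $\xi\in D'$, Brownian motion ends in $E$ with probability $a\ge c$. If $a'$ is the corresponding probability for the diffusion, the data-processing inequality gives
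$$
a\log(1/a')\le e(\xi)+\log2\le C_1+\log 2 .
$$
So $a'$ is bounded below. Hence each of $Y_{s+2\tau},Y'_{s+2\tau}$ lies in $E$ with probability at least a constant $c_1>0$. Every Borel set or its complement fills half of $D$. The two laws are therefore at total variation distance at most $1-c_1$.

*Step 4: contraction.* Couple $Y_{s+2\tau}$ and $Y'_{s+2\tau}$ so that they differ with probability at most $1-c_1$. By (20) and Hölder's inequality,
$$
\mathbb E|Y_{s+2\tau}-Y'_{s+2\tau}|^\alpha\le(1-c_1)^{1-\alpha}\big(C|y-y'|\big)^\alpha\le(1-c_1/2)\,|y-y'|^\alpha
$$
for a small fixed $\alpha$. Let $M<\infty$ be the supremum over $t$ of the $\alpha$-Hölder seminorm of $h(t)$. Itô's formula gives $h(s,y)=\mathbb E\,h(s+2\tau,Y_{s+2\tau})+O(\tau)$, so
$$
|h(s,y)-h(s,y')|\le\big((1-c_1/2)M+C\big)|y-y'|^\alpha .
$$
If instead $s+2\tau>T$, we run the processes only until $T$. Then (20) and the bound on $\nabla h(T)$ give $|h(s,y)-h(s,y')|\le C|y-y'|$. If $\tau>\tau_0$, the same bound follows from $|h|\le K$. Altogether $M\le(1-c_1/2)M+C$. ∎

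By (8), (9), (11) and (13), the lemma applies to $h$ for every $\omega$, with the same constants.

### D. Higher derivatives

Fix $m=3(d+2)$. At each time, split $h$ into a mollification and a remainder $h_1$. By the Hölder bound, $\|h_1\|_\infty$ can be made as small as we like, uniformly in $t$ and $\omega$. The Gagliardo–Nirenberg inequality $\|\nabla h_1\|_{2m}^2\le C\|h_1\|_\infty\|\nabla^2h_1\|_m$ then gives, in space-time norms,
$$
\|\nabla h\|_{L^{2m}}^2\le\varepsilon\|\nabla^2h\|_{L^m}+C_\varepsilon\qquad\text{for every }\varepsilon>0 .
$$
By (10) and (12) with $w=1$, we have $\|b\|_{L^{2m}}\le C(1+\sup_\omega\|\nabla h\|_{L^{2m}})$. The $L^m$ estimate for the heat equation [23, Ch. IV], applied to (9), yields
$$
\sup_\omega\|h\|_{W^{2,1}_m}\le C\big(1+\sup_\omega\|\nabla h\|^2_{L^{2m}}\big)\le C\varepsilon\sup_\omega\|h\|_{W^{2,1}_m}+C_\varepsilon .
$$
So $\|h\|_{W_m^{2,1}}\le C$. By parabolic Sobolev embedding, $\sup_t\|h(t)\|_{C^{3/2}}\le C$. The same holds for $\hat h$.

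Suppose that $h,\hat h$ are bounded in $C^s$, uniformly in $t$ and $\omega$, for some noninteger $s>1$. Then so are $p$ and $\bar V$. By (10) and (12), $b$ is bounded in $C^{s-1}$, and hence so is $\partial_th+\Delta h$. Duhamel's formula bounds $h$ in $C^{s'}$ for every $s'<s+1$, and the same applies to $\hat h$. By induction, all spatial derivatives of $h,\hat h,b,\hat b$ are bounded.

Equations (9) and (8) now bound all spatial derivatives of $\partial_th$, $\partial_t\hat h$ and $\partial_tp$. Differentiating (10) in $t$ and using (12) bounds those of $\partial_tb$. Finally,
$$
\nabla\lambda=\tfrac12\partial_tb+\tfrac12\Delta b+\tfrac14\nabla|b|^2-\nabla\bar V,\qquad \nabla\eta=-\nabla B^\omega-\tfrac12b(T)-\nabla\log h(T),
$$
and $\nabla\mu$ has a similar expression. This proves Proposition 2. ∎

## IV. Solving the dynamic Schrödinger system

### A. Existence of the multipliers

We switch on the interaction gradually, replacing $(A,V,B)$ by $\theta(A,V,B)$ for $\theta\in[0,1]$. Let $\mathcal B$ be the Banach space of continuous vector fields
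$$
u(t,x)=\big(0,u_1(t,x_1),\dots,u_N(t,x_N)\big).
$$
Given $(\theta,u)$, define $\mathcal F(\theta,u)\in\mathcal B$ in four steps.

1. Solve $\partial_tr+\Delta r+u\cdot\nabla r=\theta Vr$ with $r(T)=e^{-\theta B}$.
2. Find positive functions $f_i(x_i)$ such that $p_0=e^{-\theta A}r(0)\prod_{i=1}^Nf_i$ has marginals $\rho_i(0,\cdot)$.
3. Solve $\partial_tp=\Delta p-\nabla\cdot\big(p(u+2\nabla\log r)\big)$ with $p(0)=p_0$.
4. Put $J_i=2\int p\,\nabla_i\log r\,dx_{-i}$. The $i$-th component of $\mathcal F(\theta,u)$ is the gradient field $\tilde u_i$ with
$$
\nabla\cdot(\rho_i\tilde u_i+J_i)=\Delta\rho_i-\partial_t\rho_i . \tag{21}
$$

*The map is compact and continuous.* Let $u$ range over a bounded set. By linear parabolic theory [23], $r$ is bounded in $W^{2,1}_m$ for every $m$ and lies between positive constants. Thus $\nabla\log r$ is uniformly Hölder in $(t,x)$.

After integrating out $x_0$, step 2 is a static multi-marginal Schrödinger system whose kernel and marginals are bounded above and below. Such a system has a solution with bounded $\log f_i$, unique up to constant factors [6]. Normalize so that $\int f_i=1$ for $i<N$. The identities
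$$
f_i=\rho_i(0)\Big/\int e^{-\theta A}r(0)\prod_{j\ne i}f_j\;dx_{-i}
$$
show that the $f_i$ lie between uniform positive constants and are as regular as $r(0)$.

In step 3 the drift is bounded. Duhamel's formula gives a unique solution, uniformly Hölder in $(t,x)$. Hence $J_i$ is bounded in $C^\gamma([0,T];C^\gamma)$ for some $\gamma>0$. The right side of (21) has zero mean, so (21) is solvable, and Schauder estimates bound $\tilde u_i$ in the same space. This proves compactness. Continuity follows from these bounds and from uniqueness at each step.

*Fixed points are smooth.* Let $u=\mathcal F(\theta,u)$, and suppose that $u\in L^\infty_tC^s_x$ for a noninteger $s>0$. For noninteger $s'<s+1$, the four steps give successively
$$
r\in L^\infty_tC_x^{s'+1},\qquad p_0\in C^{s'+1},\qquad p\in L^\infty_tC_x^{s'},\qquad u\in L^\infty_tC_x^{s'} .
$$
So $u,r,p$ are smooth in space. If $u$ has $l$ bounded time derivatives with values in $C^\infty$, the equations give $l+1$ for $r$ and $p$. Then (21) gives $l+1$ for $u$. So all three are smooth.

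*Fixed points solve the system.* By step 3 and (21), the marginal $p_i=\int p\,dx_{-i}$ satisfies
$$
\partial_t(p_i-\rho_i)=\Delta(p_i-\rho_i)-\nabla\cdot\big((p_i-\rho_i)u_i\big),\qquad (p_i-\rho_i)(0)=0 .
$$
Hence $p_i=\rho_i$. Write $u_i=2\nabla\log\phi_i$ with $\phi_i$ smooth and positive, and define
$$
\lambda_i=\frac{\partial_t\phi_i+\Delta\phi_i}{\phi_i},\qquad\eta_i=-\log\phi_i(T),\qquad\mu_i=\log\frac{\phi_i(0)}{f_i}.
$$
Then $\varphi=r\prod_i\phi_i$ and $\hat\varphi=p/\varphi$ solve (5)–(6) for the data $\theta(A,V,B)$, with $\mathcal Z=1$. Equivalently, the probability law
$$
P=\exp\Big(-\theta A(X_0)-\theta\int_0^TV\,dt-\theta B(X_T)-\sum_iF_i\Big)\,\mathcal W
$$
has the prescribed histograms.

*Fixed points are bounded.* Fix $i$, and let $\omega$ be the path of all the other coordinates, distributed according to $P$. Set
$$
V^\omega(t,y)=\theta\big[V(t,y,\omega_t)-V(t,0,\omega_t)\big],
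$$
where $y$ stands for $x_i$. Define $A^\omega$ and $B^\omega$ in the same way. Their $C^k$ norms are controlled by $d_i$ and the numbers $K_{i,l}$.

The groups are independent under $\mathcal W$. So, under $P$, the conditional law of $X^i$ given $\omega$ is Wiener measure reweighted by a constant multiple of
$$
\exp\Big(-F_i-A^\omega(X_0^i)-\int_0^TV^\omega(t,X_t^i)\,dt-B^\omega(X_T^i)\Big).
$$
Its one-time densities are those of Proposition 2, and their average over $\omega$ is $\rho_i$. The proposition bounds $\nabla\mu_i$, $\nabla\eta_i$ and $\nabla\lambda_i(t)$ in every $C^k$, uniformly in $\theta$, with the dependence stated in Theorem 1(c). The argument for (7), applied to $\phi_i$, gives
$$
|u_i|\le2\|\nabla\eta_i\|_\infty+2T\|\nabla\lambda_i\|_\infty\le C .
$$

*Conclusion.* For $\theta=0$ we have $r=1$ and $J_i=0$, so $\mathcal F(0,\cdot)$ is constant. The Leray–Schauder theorem [24, Thm. 11.6] applies to a compact continuous homotopy that starts from a constant map and whose fixed points are uniformly bounded. It gives a fixed point at $\theta=1$.

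We have thus found a smooth solution of (5)–(6). Parts (a) and (b) of Theorem 1 follow from Section II.B. Part (c) follows from the bounds just proved, the normalization, and (7). ∎

### B. Computing the Lagrange multipliers

Theorem 1 justifies two approximation schemes. Both decrease the convex dual function
$$
\Psi(F)=H(P^\star,P_F)=H(P^\star,Q)+\mathbb E_{P^\star}F+\log\mathbb E_Q\,e^{-F},\qquad F=\sum_iF_i .
$$
Its first and second derivatives in a direction $G$ are $\mathbb E_{P^\star}G-\mathbb E_{P_F}G$ and $\operatorname{Var}_{P_F}G$. We write $F^\star$ for the optimal functional.

The first scheme is Sinkhorn's iteration on path space. Start from $F=0$ and sweep through $i=1,\dots,N$. At step $i$, replace $F_i$ so that $P_F$ has the histograms $\rho_i$.

**Corollary 4.** *Under the assumptions of Theorem 1, every step is well defined. The law $P^{(n)}$ after $n$ sweeps satisfies $H(P^\star,P^{(n)})\le\kappa^nH(P^\star,Q)$, for some $\kappa<1$ that may depend on all the data, including $N$.*

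*Proof.* Step $i$ is an instance of Theorem 1 with one observed group and prior proportional to $e^{-\sum_{j\ne i}F_j}Q$. This prior has the same constants $K_{i,k}$ as $Q$. By part (c), all iterates lie in a fixed convex set of the form $\{\|F_i\|_\infty\le C\text{ for all }i\}$, which also contains $F^\star$.

We now follow Carlier's argument for the static case [25]. On this set $dP_F/d\mathcal W\asymp1$. The second derivative of $\Psi$ is therefore comparable to
$$
\|G\|^2:=\operatorname{Var}_{\mathcal W}G=\sum_i\operatorname{Var}_{\mathcal W}G_i .
$$
Let $F^0,\dots,F^N$ be the iterates in one sweep. The derivative $\Psi'(F^i)$ vanishes in the directions of group $i$, so
$$
\Psi(F^0)-\Psi(F^N)\ge c\|F^N-F^0\|^2 .
$$
For the same reason, and by convexity,
$$
\Psi(F^N)\le\sum_i\big(\Psi'(F^N)-\Psi'(F^i)\big)[F^N_i-F_i^\star]\le C\|F^N-F^0\|\,\|F^N-F^\star\| .
$$
Since $\|F^N-F^\star\|^2\le C\Psi(F^N)$, we obtain $\Psi(F^N)\le C\big(\Psi(F^0)-\Psi(F^N)\big)$, which is the claim. ∎

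The second scheme uses finitely many averages, as in [4]. Let $\mathcal E_n$ be the space of functionals $F$ whose multipliers are trigonometric polynomials in space and polynomials in time, of degree at most $n$. Let $P_n$ minimize $H(\cdot,Q)$ among the laws that give every $F\in\mathcal E_n$ the mean prescribed by the histograms.

**Corollary 5.** *Under the assumptions of Theorem 1, $P_n$ exists and $H(P^\star,P_n)=O(n^{-k})$ for every $k$.*

*Proof.* With $G=F-F^\star$ we have $\Psi(F)=\log\mathbb E_{P^\star}\exp(\mathbb E_{P^\star}G-G)$. This tends to infinity along every nonconstant ray of $\mathcal E_n$, so $\Psi$ has a minimizer $F^{[n]}$ on $\mathcal E_n$. The first-order condition says that $P_{F^{[n]}}$ meets the constraints. As in Section II.B, it equals $P_n$. By Hoeffding's lemma,
$$
H(P^\star,P_n)=\min_{\mathcal E_n}\Psi\le\tfrac12\inf_{F\in\mathcal E_n}\|F-F^\star\|_\infty^2 .
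$$
The multipliers of $F^\star$ are smooth on the closed time interval, so Jackson's approximation theorem gives the rate. ∎

## V. Examples

### A. A chain of torsion angles with hidden degrees of freedom

Consider $M$ angles $z_1,\dots,z_M\in\mathbb T$ with energy $U=\sum_{j<M}v(z_j,z_{j+1})$, where $v$ is smooth, and let $q_0\propto e^{-U}$. Suppose that smooth positive histograms are recorded for some of the angles and that the others are hidden.

A derivative in $z_i$ meets only the neighbouring terms of $A$, $V$ and $B$. The constants $K_{i,k}$ are therefore bounded independently of $M$. By Theorem 1, the inferred torque on an observed angle is bounded in terms of $v$, $T$ and the histograms of that angle alone. The bound holds for every chain length and every choice of observed angles, and $v$ need not be small.

### B. Identical particles with a measured density

Consider $N$ particles on $\mathbb T^3$ with energy $U=N^{-1}\sum_{j<l}v(x_j-x_l)$, where $v$ is smooth and even, and let $q_0\propto e^{-U}$. Suppose that only the average one-particle density $\rho(t,\cdot)$ is measured, and that it is smooth and positive.

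Apply Theorem 1 with $\rho_i=\rho$ for all $i$. By symmetry and uniqueness, all particles have the same multipliers $(\mu,\lambda,\eta)$. The mean of $\sum_iF_i$ then depends only on the average density, so $P^\star$ is also optimal under this weaker constraint. Every such density history is thus generated by a unique normalized one-body Feynman–Kac potential, together with one-body endpoint weights.

For $j\ne i$, the derivatives in $x_i$ of $\nabla_jU$ and $\Delta_jU$ are $O(1/N)$. So the constants $K_{i,k}$, and with them all spatial derivatives of $\lambda$, are bounded uniformly in $N$.

## VI. Conclusions

For smooth Langevin priors on a flat torus and smooth positive histograms of groups of coordinates, the multipliers postulated by Maximum Caliber exist and define a smooth landscape. They also retain the locality of the static Schrödinger system: each is controlled by its own data and its own coupling.

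The proof uses the conservative form of the prior through the boundedness of the exponent in (2), and we do not treat nonconservative forces. We also leave open the problem in which the joint law of all coordinates is prescribed at both endpoints. There the comparison (8) no longer follows from the maximum principle. Unbounded state spaces, histograms that vanish somewhere, and bounds uniform in the time horizon or the noise level would each require further arguments.
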